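# Using one recurrent neuron to separate RNNs from sliding-block controllers in POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A controller for a Partially Observable Markov Decision Process (POMDP) can summarize the past by a block of recent observations and controls, or by the hidden state of a Recurrent Neural Network (RNN). Ouyang showed that on some POMDPs a RNN is optimal, while sliding-block controllers (SBCs) match it only in the limit of infinite block-length. We give a short proof of this theorem. Our RNN is a single neuron that adds up its observations, and we find the exact return of the best SBC by comparing two runs that differ in one bit. The same formula gives the other two theorems of Ouyang's paper, and it also covers time-dependent and randomized SBCs.

## 1 Introduction

An agent that does not see the state of its environment has to choose what to remember. A SBC keeps the last $m$ observations and controls, whereas a RNN can keep selected information for an arbitrarily long time. Ouyang [1] makes this difference precise in three theorems.

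- **(A)** [1, Theorem 4.16] There is a POMDP on which a RNN is optimal, every SBC is strictly worse, and the best SBC return tends to the optimum as $m\to\infty$.
- **(B)** [1, Theorem 4.1] For every $m>0$, there is a POMDP on which a RNN outperforms the SBCs of block-length $m$.
- **(C)** [1, Theorem 4.6] There is a POMDP, whose state is not determined by the controls, on which the best SBC return improves with $m$ and equals that of an optimal RNN for all large $m$.

We regard (A) as the main theorem; it implies (B). The proofs in [1] use three POMDPs, three networks and ten lemmas. They involve a posterior computation with an alternating series for (A), a system of Bellman equations for (B), and a belief-state recursion with a numerical maximization for (C).

The aim of this work is to remove these computations. We prove all three statements from one construction, one network and two short lemmas. No outside result is used.

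## 2 Related works

**Remembering one bit:** Our environment is a version of Bakker's T-maze [2], where a cue must be recalled at the end of a corridor. Its ingredients are known. Bengio et al. [3] store a bit in a single recurrent neuron. Hochreiter and Schmidhuber [4] use a recall task with a geometrically distributed delay ended by a trigger symbol. The Passive T-Maze of Ni et al. [5] forces the moves in the corridor. Lu et al. [6] build POMDPs from strings of random length in order to study Transformers. The proof of (A) in [1] also has a geometric delay and a forced control, but there the bit to be remembered is the parity of the delay.

**Limitations of SBCs:** Exhibiting two histories that a controller cannot tell apart is a standard argument. The closest separation we know besides [1] is that of Sinha et al. [7, Example 4], who observe that short stationary SBCs fail in a T-maze of fixed length. This gives a statement of type (B) but not (A), since long blocks are optimal there. They also show that a time-dependent policy can overcome the obstruction. Kutay et al. [8, Proposition 2] use two histories and an attainment argument to separate a recursive counter from window controllers with the same memory budget. Geiger et al. [9] show that a window of past actions and rewards can itself be a powerful memory, a possibility that any proof of (A) must exclude.

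Our contribution is to arrange these ingredients so that a single comparison gives the exact value of the best SBC, for every block-length and every delay. The main change from [1] is that the bit is independent of the delay.

## 3 POMDPs and Finite-State Controllers

We use the model of [1]. A POMDP has finite state, observation and control spaces $\mathcal X,\mathcal Y,\mathcal U$ and a fixed initial state $x_0$. At time $k\ge0$ the controller observes $y_k\sim\Phi(\cdot|x_k)$, chooses $u_k$ and earns $r(x_k,u_k)$. The next state is $x_{k+1}\sim\mathcal P(\cdot|x_k,u_k)$. The expected return is

$$\mathbb E\Big[\sum_{k\ge0}\gamma^k r(x_k,u_k)\Big],$$

and $V^*$ denotes its supremum over all history-dependent policies. Our POMDPs pay at most one reward, so we allow any $\gamma\in(0,1]$.

A **SBC** with block-length $m\ge 0$ chooses

$$u_k=\mu_k(y_{k-m},\dots,y_k,\;u_{k-m},\dots,u_{k-1}),$$

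where entries with a negative index are a blank symbol. The maps $\mu_k$ are arbitrary and may depend on $k$. We write $V_m$ for the supremum of the expected returns of these controllers.

A **RNN** reads the current observation and then acts:

$$h_k=\phi(W_hh_{k-1}+W_yy_k+b_h),\qquad u_k=\phi(W_uh_k+b_u).$$

Here $\phi(s)=\max(s,0)$ is the ReLU activation.

## 4 Theoretical results

### 4.1 No finite block-length models the optimal policy

The following theorem is a quantitative form of (A), and hence also gives (B).

**Theorem 4.1 (Sub-optimality of SBCs).** *For every $q\in(0,1)$, there is a POMDP on which a RNN with one hidden neuron achieves the optimal return $V^*>0$, while for every $m\geq 0$,*

$$V_m=\Big(1-\frac{(\gamma q)^m}{2}\Big)V^*.$$

*In particular, $V_m<V^*$ for every $m$, and $V_m\to V^*$ as $m\to\infty$.*

The controller will be shown a fair bit $b$. It must wait for a random time and then repeat the bit.

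**Definition 4.2 (Description of the POMDP).** A *timer* is a finite Markov chain that starts in a state $\mathsf{cue}$, never returns to it, and almost surely reaches another state $\mathsf{ask}$. Let $T\ge1$ be the number of steps it takes to first reach $\mathsf{ask}$.

The associated POMDP has $\mathcal Y=\mathcal U=\{0,1\}$. Its states are the initial state $\mathsf{start}$, a state $\mathsf{end}$, and the pairs $(b,c)$ of a bit $b$ and a timer state $c$. In the table, $c'$ is the timer state after one more step.

| State | Observation | Next state under control $0$ |
|---|---|---|
| $\mathsf{start}$ | $0$ | $(b,\mathsf{cue})$, with $b$ a fair bit |
| $(b,\mathsf{cue})$ | $b$ | $(b,c')$ |
| $(b,c)$ with $c\ne\mathsf{cue},\mathsf{ask}$ | $0$ | $(b,c')$ |
| $(b,\mathsf{ask})$ | $1$ | $\mathsf{end}$ |
| $\mathsf{end}$ | $0$ | $\mathsf{end}$ |

Control $1$ leads from every state to $\mathsf{end}$. Control $b$ in state $(b,\mathsf{ask})$ earns reward $1$, and all other rewards are $0$.

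We may draw $b$ and the path of the timer independently in advance. Say that the controller *wins* if its run begins as follows:

$$
\begin{array}{c|cccccc}
k & 0 & 1 & 2 & \cdots & T & T+1\\ \hline
y_k & 0 & b & 0 & \cdots & 0 & 1\\
u_k & 0 & 0 & 0 & \cdots & 0 & b
\end{array}
\tag{1}
$$

The columns $2,\dots,T$ are absent when $T=1$. By Definition 4.2, a winning run has return $\gamma^{T+1}$ and every other run has return $0$.

**Lemma 4.3 (Optimality of the RNN).** *The RNN*

$$h_k=\phi(h_{k-1}+y_k),\qquad u_k=\phi(h_k-1),\qquad h_{-1}=0$$

*always wins. It is therefore optimal, and $V^*=\mathbb E[\gamma^{T+1}]>0$.*

*Proof.* The hidden state counts the ones observed so far. Up to time $T$ this count is at most $1$, so the control is $0$. From time $T+1$ on the count is $b+1$, so the control is $b$. ∎

**Lemma 4.4 (Expected return of the best SBC).** *For every $m\ge0$,*

$$V^*-V_m=\tfrac12\,\mathbb E\big[\gamma^{T+1}\,\mathbb I[T>m]\big].\tag{2}$$

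*Proof.* Fix a SBC and a value $T>m$. The block used at time $T+1$ starts at time $T+1-m\ge2$. By (1), this block is the same in a winning run with $b=0$ as in a winning run with $b=1$. These two runs require different controls at time $T+1$, so the SBC loses for at least one value of $b$. Since $b$ is fair and independent of $T$, this proves "$\ge$" in (2).

For the reverse inequality, take the SBC that plays $1$ exactly when $y_{k-m},\dots,y_k$ contain two ones. It plays $0$ up to time $T$. At time $T+1$ it plays $1$ exactly when $b=1$ and $T\le m$. So it loses only when $b=1$ and $T>m$, and it attains (2). ∎

*Proof of Theorem 4.1.* Take the timer with states $\mathsf{cue},\mathsf{wait},\mathsf{ask}$, the last being absorbing. From each of the first two it moves to $\mathsf{wait}$ with probability $q$ and to $\mathsf{ask}$ otherwise. Then $\mathbb P(T=t+m)=q^m\,\mathbb P(T=t)$ for all $t\ge1$, so the right-hand side of (2) equals $\frac12(\gamma q)^mV^*$. Lemma 4.3 provides the RNN. ∎

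### 4.2 A POMDP where a finite block-length suffices

Statement (C) follows by changing the timer.

**Theorem 4.5.** *For every integer $L\ge3$, there is a POMDP on which a RNN with one hidden neuron is optimal and*

$$V_0<V_1<\dots<V_L=V_{L+1}=\dots=V^*.$$

*Its state is not determined by the controls, or even by the whole history of controls and observations.*

*Proof.* Let the timer jump from $\mathsf{cue}$ to a uniform element of $\{0,\dots,L-1\}$ and then count down to the absorbing state $\mathsf{ask}=0$. Then $T$ is uniform on $\{1,\dots,L\}$. The RNN of Lemma 4.3 is optimal, and (2) becomes

$$V^*-V_m=\frac1{2L}\sum_{m<t\le L}\gamma^{t+1}.$$

This decreases strictly until $m=L$ and is zero from then on. Finally, after controls $(0,0)$ and observations $(0,b,0)$, the state is uniform over the $L-1\ge2$ states $(b,1),\dots,(b,L-1)$. ∎

The choice $L=15$ gives the same threshold as the example in [1].

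### 4.3 Strength of the results

We make three observations, none of which is needed for the proofs above.

1. **Class of controllers.** The SBC attaining (2) is deterministic and stationary, while the bound allows dependence on time. The bound extends to randomized SBCs by conditioning on their random seed. Both theorems therefore hold under each of these conventions. The examples for (A) and (B) in [1] need stationarity, because their optimal controls are functions of the time and the current observation.

2. **Size of the gap.** The proof of (A) in [1] uses undiscounted final rewards $\pm1$ and obtains a gap of $2q^{m+1}/(1+q)$. If we set $\gamma=1$ and pay $-1$ for a loss, every expected return $V$ becomes $2V-1$. The gap in Theorem 4.1 is then exactly $q^m$, which is larger.

3. **Size of the examples.** Statements (A) to (C) assert that suitable POMDPs exist, and our examples differ from those of [1]. For (A) we use eight states, two observations and one hidden neuron, where [1] uses five, three and two. For (C) we use $2L+4$ states, where [1] uses two.

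## 5 Conclusion

In this work, we derived the three separations of [1] from the single identity (2). A neuron that counts ones always recalls the cue, while the best SBC loses half of the reward on the delays that exceed its block-length. An unbounded delay makes every SBC sub-optimal, and a bounded delay lets SBCs catch up at a prescribed block-length. Like the theorems of [1], these results concern the policies that each controller can represent, and do not address whether training finds them.
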